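# On a short proof of the size-independent stability margin of vehicular lattice formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a platoon of $N$ double-integrator vehicles, each of which weights its front and back neighbors by $1+\epsilon$ and $1-\epsilon$, with $0<\epsilon<1$. Hao and Barooah proved explicit positive lower bounds on the stability margin that do not depend on $N$, for absolute velocity feedback and for relative velocity feedback with the same weights. Their proof locates the roots of a trigonometric equation for the spectrum of a tridiagonal matrix. In this paper we prove the same bounds, for all $N$ and all positive nominal gains, from one summation by parts, the triangle inequality, and a scalar quadratic equation. No eigenvalue formula, matrix decomposition or eigenvalue localization theorem is used. The argument extends to $D$-dimensional lattices with reference vehicles on one face and asymmetry normal to that face.

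## I. Introduction

We revisit the distributed control of a large formation of double-integrator vehicles. The formation has to keep prescribed gaps while following a reference that moves at constant speed, and each vehicle reacts only to its nearest neighbors. The quantity of interest is the stability margin, the distance from the closed-loop spectrum to the imaginary axis, which sets the asymptotic decay rate of errors.

With equal front and back gains, the margin of a platoon is of order $1/N^2$. Barooah, Mehta and Hespanha [2] found by perturbation analysis that a slight asymmetry improves this scaling. Hao and Barooah [1] then proved that a fixed asymmetry in favor of the front neighbor keeps the margin above an explicit positive constant for every $N$.

Previous works reach such bounds through the spectrum of the coupling matrix, in one of two ways. The first is to compute it. This is done in [1] with a formula of Yueh and Cheng [3], and also by Tangerman, Veerman and Stošić [4] and, for general boundary conditions, by Veerman and Hammond [5]. The second is to estimate it. The shortest such argument we know in the platoon literature is that of Herman, Martinec, Hurák and Šebek [6]. They decouple the closed loop by a Jordan decomposition, quote a theorem on tridiagonal matrices to show that the eigenvalues are real, and apply Geršgorin's theorem after a diagonal scaling. The constant they obtain is smaller than that of [1]. Zheng, Li, Li and Wang [7] study the same matrix for third-order vehicles. As we recall it, they symmetrize it and estimate a sum of squares, also with a smaller constant.

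In this paper we prove the theorem of [1], with its exact constants, without studying the spectrum of the coupling matrix. We multiply the equation of a single closed-loop mode by the conjugate of that mode and sum over the vehicles with geometric weights. This gives a scalar quadratic equation whose one unknown parameter is a squared norm. The parameter is therefore real, and the triangle inequality bounds it below by exactly the required constant.

The ingredients are classical. The weights are the reversible measure of a birth–death chain, and using them is equivalent to the usual diagonal symmetrization. The inequality in Lemma 1 is the weighted Hardy inequality for constant rates; see [8, Section 4] and [9, Example 5.1]. Its constant is the spectral gap of the M/M/1 queue [10]. Testing a quadratic eigenvalue problem against its own eigenvector is standard in vibration theory [11], and the elimination of velocities from the eigenvector appears in [5]. Our contribution is the short, self-contained proof that results from combining them.

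Only the stability margin is considered here. With relative velocity feedback, the same asymmetry makes the amplification of disturbances grow exponentially in $N$ [4], [6].

Section II states the problem and the theorem, and Section III contains the proof. Section IV treats lattices, and Section V is a summary.

## II. Problem statement and result for the platoon

### A. Problem statement

Vehicle $i\in\{1,\dots,N\}$ has position $p_i\in\mathbb R$ and dynamics $\ddot p_i=u_i$. Its desired trajectory $p_i^*$ is at a fixed distance behind a reference vehicle, indexed by $0$, which moves at constant velocity. Let $\tilde p_i=p_i-p_i^*$ be the tracking error.

Fix an asymmetry $\epsilon\in(0,1)$ and nominal gains $k_0,b_0>0$. Define the $N\times N$ coupling matrix $L$ by

$$
(Lx)_i=(1+\epsilon)(x_i-x_{i-1})-(1-\epsilon)(x_{i+1}-x_i),\qquad x_0:=0,\quad x_{N+1}:=x_N. \tag{1}
$$

The two conventions say that the reference vehicle has no error and that the last vehicle has no follower. The control laws of [1] give the following closed loops.

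1) *Relative position and absolute velocity (RPAV) feedback:*

$$
\ddot{\tilde p}=-k_0L\tilde p-b_0\dot{\tilde p}. \tag{2}
$$

2) *Relative position and relative velocity (RPRV) feedback:*

$$
\ddot{\tilde p}=-k_0L\tilde p-b_0L\dot{\tilde p}. \tag{3}
$$

**Definition 1.** The *closed-loop eigenvalues* are the eigenvalues $s$ of the state matrix of (2) or (3), with state $(\tilde p,\dot{\tilde p})$. The *stability margin*, written $S^{(\mathrm{RPAV})}$ or $S^{(\mathrm{RPRV})}$, is $|\max_s\Re s|$.

Throughout, we write

$$
r=\frac{1-\epsilon}{1+\epsilon}\in(0,1),\qquad \mu=(1+\epsilon)(1-\sqrt r)^2=2-2\sqrt{1-\epsilon^2}>0.
$$

The next proposition records the earlier results on $L$ for comparison. It is not used in any proof.

**Proposition 1.**

1) [1, Section III] The eigenvalues of $L$ are $2-2\sqrt{1-\epsilon^2}\cos\theta$, where $\theta$ runs over the roots in $(0,\pi)$ of $\sin(N+1)\theta=\sqrt r\,\sin N\theta$.

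2) [6, Lemma 1 and Theorem 1, rescaled] The eigenvalues of $L$ are real and at least $(1+\epsilon)(1-r)^2/(2+2r)=\epsilon^2$.

The result to be proved is Theorem 1 of [1].

**Theorem 1.** *For every $N\ge1$, $\epsilon\in(0,1)$ and $k_0,b_0>0$, the closed loops (2) and (3) are exponentially stable, and*

$$
S^{(\mathrm{RPAV})}\ge\frac{\Re\Big(b_0-\sqrt{b_0^2-8k_0(1-\sqrt{1-\epsilon^2})}\Big)}{2}, \tag{4}
$$

$$
S^{(\mathrm{RPRV})}\ge\min\Big\{b_0\big(1-\sqrt{1-\epsilon^2}\big),\ \frac{k_0}{b_0}\Big\}. \tag{5}
$$

**Remark 1.** The proof in Section III and those of [1], [6] all reduce the closed loop to scalar equations with a parameter $\lambda$. They compare as follows.

| Step | In [1] | In [6] | Here |
|---|---|---|---|
| Reduction to a scalar equation | Kronecker products, Schur form | Kronecker products, Jordan form | One inner product |
| $\lambda$ is real | Formula of [3], root counting | Theorem on tridiagonal matrices | It is a squared norm |
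| Lower bound on $\lambda$ | $\mu$, from the same formula | $\epsilon^2$, from scaled Geršgorin disks | $\mu$, from the triangle inequality |
| Bounds (4), (5) | Five cases, using both extreme eigenvalues | Not treated | Quadratic formula for (4); $s$ real or not for (5) |

Since $\epsilon^2=\mu-\mu^2/4<\mu$, the estimate of [6] does not give Theorem 1. Changing its scaling ratio to $r^{-1/2}$ would recover $\mu$, but that proof would still rest on the three matrix theorems in its column.

## III. Stability margin of the platoon

On $\mathbb C^N$ we use the inner product and norm

$$
\langle x,y\rangle=\sum_{i=1}^N r^i\,\overline{x_i}\,y_i,\qquad \|x\|^2=\langle x,x\rangle .
$$

**Lemma 1.** *For every $x\in\mathbb C^N$, the number $\langle x,Lx\rangle$ is real and at least $\mu\|x\|^2$.*

*Proof of Lemma 1.* Let $y=(0,x_1,\dots,x_{N-1})$ and $g=x-y$, and put $g_{N+1}=0$. By (1), $(Lx)_i=(1+\epsilon)(g_i-rg_{i+1})$. Summation by parts, with $x_0=g_{N+1}=0$, gives

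$$
\frac{\langle x,Lx\rangle}{1+\epsilon}
=\sum_{i=1}^N\overline{x_i}\,\big(r^ig_i-r^{i+1}g_{i+1}\big)
=\sum_{i=1}^N\big(\overline{x_i}-\overline{x_{i-1}}\big)\,r^ig_i
=\|x-y\|^2. \tag{6}
$$

Also $\|y\|^2=\sum_{i<N}r^{i+1}|x_i|^2\le r\|x\|^2$, so the triangle inequality gives $\|x-y\|\ge(1-\sqrt r)\|x\|$. The claim follows because $\mu=(1+\epsilon)(1-\sqrt r)^2$. ∎

*Proof of Theorem 1.* Let $s$ be a closed-loop eigenvalue. Its eigenvector has the form $(x,sx)$ with $x\neq0$, and $\tilde p=e^{st}x$ solves the closed-loop equation. Normalize $\|x\|=1$ and set $\lambda=\langle x,Lx\rangle$. By Lemma 1, $\lambda$ is real and $\lambda\ge\mu$. Substitute $\tilde p=e^{st}x$ in (2) or (3) and take the inner product with $x$.

For RPAV feedback this gives $s^2+b_0s+k_0\lambda=0$. Since $\Re\sqrt\tau=\sqrt{\max\{\tau,0\}}$ is nondecreasing in $\tau\in\mathbb R$,

$$
2\,\Re s\le-b_0+\Re\sqrt{b_0^2-4k_0\lambda}\le-b_0+\Re\sqrt{b_0^2-4k_0\mu}<0 .
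$$

For RPRV feedback it gives $s^2+\lambda(b_0s+k_0)=0$.

- If $s$ is not real, the other root is $\bar s$, so $\Re s=-b_0\lambda/2\le-b_0\mu/2$.
- If $s$ is real, then $b_0s+k_0=-s^2/\lambda\le0$, so $s\le-k_0/b_0$.

Thus every closed-loop eigenvalue has negative real part, and both closed loops are exponentially stable. With $\mu=2(1-\sqrt{1-\epsilon^2})$, the estimates above are (4) and (5). ∎

### A. Tightness of the bounds

The proof is complete at this point. Identity (6) also recovers the fact, shown in [1], that $\mu$ cannot be improved uniformly in $N$. For $x_i=r^{-i/2}$ it gives $\|x\|^2=N$ and $\langle x,Lx\rangle=1+\epsilon+(N-1)\mu$. The matrix $L$ is self-adjoint for our inner product, because its quadratic form is real. By Rayleigh's principle, its least eigenvalue $\lambda_1$ satisfies

$$
\mu\le\lambda_1\le\mu+\frac{1+\epsilon-\mu}{N}.
$$

For $\lambda=\lambda_1$, both roots of each quadratic above are closed-loop eigenvalues. Hence $S^{(\mathrm{RPAV})}$ tends to the right side of (4) as $N\to\infty$. Also $S^{(\mathrm{RPRV})}\le b_0\lambda_1/2$, so $S^{(\mathrm{RPRV})}$ tends to the right side of (5) whenever $b_0^2\mu\le2k_0$.

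## IV. Stability margin on a $D$-dimensional lattice

We now consider the $N_1\times\dots\times N_D$ lattice formation of [1, Section IV]. Label the vehicles by $(i,j)$, where $1\le i\le N_1$ and $j$ is a node of the $N_2\times\dots\times N_D$ lattice, whose edge set we denote by $E$. Reference vehicles occupy the face $i=0$. The weights are $1\pm\epsilon$ along the first axis, as in (1), and $1$ along all other axes.

Write $x^{j}=(x_{1j},\dots,x_{N_1j})$. The closed loops are (2) and (3) with $L$ replaced by the matrix $L^{(D)}$ defined by

$$
(L^{(D)}x)_{ij}=(Lx^{j})_i+\sum_{\ell:\,\{j,\ell\}\in E}(x_{ij}-x_{i\ell}),
$$

where $L$ now has size $N_1$. The following is Corollary 1 of [1], proved there by induction on $D$ using the spectra of the transverse Laplacians.

**Corollary 1.** *For all $D,N_1,\dots,N_D\ge1$, $\epsilon\in(0,1)$ and $k_0,b_0>0$, both closed loops of this formation are exponentially stable, and (4) and (5) hold.*

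*Proof of Corollary 1.* Give vehicle $(i,j)$ the weight $r^i$ in the inner product. Pairing the two terms that belong to each transverse edge, and applying Lemma 1 to each $x^j$, we get

$$
\langle x,L^{(D)}x\rangle=\sum_j\langle x^{j},Lx^{j}\rangle+\sum_{i=1}^{N_1}r^i\sum_{\{j,\ell\}\in E}|x_{ij}-x_{i\ell}|^2\ \ge\ \mu\|x\|^2,
$$

with every term real. So the conclusion of Lemma 1 holds for $L^{(D)}$. The proof of Theorem 1 uses no other property of the coupling matrix. ∎

**Remark 2.** The lattice structure of $E$ plays no role. The same proof applies when the cross-section of the formation is any finite undirected graph.

## V. Summary

We gave a self-contained proof of the Hao–Barooah bounds for double-integrator platoons with fixed asymmetry $\epsilon\in(0,1)$, under both RPAV and RPRV feedback, and of their extension to lattices led from one face. The proof also explains why the margin does not depend on the size of the formation. In the weighted norm, shifting an error profile back by one vehicle multiplies its size by at most $\sqrt r<1$. The gap errors, which are the difference between the profile and its shift, are therefore at least a fixed fraction of the position errors for every $N$.
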